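# Exact community recovery in the degree-corrected distribution-free model under limited independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree-corrected distribution-free model allows arbitrary edge weight distributions, but its consistency theorem needs mutually independent and bounded noise. We assume only that any $2q$ edge weights are independent and that they obey a variance bound. For balanced communities with heterogeneous degrees, a polynomial-time algorithm recovers every label except with probability $\sum_i(Cq/s_i)^q$, where $s_i$ is the signal-to-noise ratio of node $i$. For two communities and fixed $q$, this is the minimax failure probability up to a constant factor. For comparable degrees we prove an all-or-nothing transition at signal-to-noise ratio $n^{1/q}$: far above it all labels are recovered, and far below it no method beats random guessing. A variant of the algorithm covers any number and sizes of communities. It recovers all labels whenever the earlier error bound is below a small constant.

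## Introduction

Community detection seeks groups of nodes with similar connection patterns. A standard setting is the degree-corrected block model [1], in which each node has its own activity parameter. For unweighted networks, consistency of spectral clustering [2], the minimax error exponent [3] and exact recovery with heterogeneous degrees [4] have been established. The exponent for weighted networks without degree correction is found in [5].

Qing [6] introduced the degree-corrected distribution-free model (DCDFM), which prescribes the mean of the adjacency matrix and leaves the edge distributions free. In the notation defined below, Theorem 1 of [6] assumes noise bounded by $\tau$ with $\tau^2\log n\le\gamma\theta_{\max}\|\theta\|_1$. It shows that, with probability $1-o(n^{-3})$, the spectral algorithm nDFA has error
$$\hat f=O\Big(\frac{K\log n}{s_*}\Big),\qquad s_*=\frac{\lambda_K^2(P)\,\theta_{\min}^6n_{\min}^3}{\gamma\theta_{\max}^3Kn_{\max}\|\theta\|_1}.\tag{1}$$

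However, all these results require mutually independent edges, which is a strong condition for a distribution-free model. A natural relaxation is $k$-wise independence, where any $k$ edges are independent and larger sets are unrestricted. Alon and Nussboim [7] studied it for random graphs without communities. To our knowledge, the limits of community recovery at a fixed order $k$ have not been determined. We improve (1) as follows.

(a) For balanced communities, Theorem 1 gives exact recovery under $2q$-wise independence and allows unbounded noise with finite variance. Its bound contains no power of $\theta_{\max}/\theta_{\min}$. Theorem 2 and Corollary 1 treat the full parameter range of [6]. They give $\hat f=0$ whenever $K\log n/s_*$ is small, using independence of order $2\lceil\log n\rceil$ only.

(b) Theorem 3 shows that the failure probability in Theorem 1 is minimax optimal for each fixed $q$, including its dependence on each degree parameter. Independence of order $2q+1$ is no better than order $2q$.

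(c) Theorem 4 shows that even partial recovery is impossible far below signal-to-noise ratio $n^{1/q}$. There is no logarithmic gap between the upper and lower bounds. With independent edges, by contrast, any diverging ratio suffices for consistency [3].

***Notations.*** We write $M'$ for the transpose and $M_i$ for row $i$ of $M$, viewed as a column. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_{\min}$ is the least singular value, and $\|M\|_\square=\max_{x,y\in[-1,1]^n}y'Mx$. The imaginary unit is $\mathrm i$. Positive constants $c,C$ may change between occurrences. With the convention $0/\|0\|=0$, we use the elementary inequality
$$\big\|x/\|x\|-y/\|y\|\big\|\le 2\|x-y\|/\max(\|x\|,\|y\|).\tag{2}$$

## Degree-Corrected Distribution-Free Model with Limited Independence

Node $i\in[n]$ has a label $\ell(i)\in[K]$ and a parameter $\theta_i>0$. Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix and $\Theta=\mathrm{diag}(\theta)$. Community $\mathcal C_l$ has $n_l\ge1$ nodes. The symmetric $K\times K$ matrix $P$ has full rank and largest absolute entry $1$. Put $\Omega=\Theta ZPZ'\Theta$.

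**Definition 1.** A symmetric random matrix $A$ follows $DCDFM^{(k)}$ if any $k$ of the entries $(A_{ij})_{i\le j}$ are independent, $\mathbb EA=\Omega$, and $\mathrm{Var}(A_{ij})\le\gamma\theta_i\theta_j$.

The model of [6] satisfies this definition for every $k$. We write
$$N=\|\theta\|_1,\qquad N_l=\sum_{i\in\mathcal C_l}\theta_i,\qquad \lambda=\sigma_{\min}(P)=|\lambda_K(P)|,\qquad s_i=\frac{\lambda^2\theta_iN}{\gamma},$$
and let $\bar s$ be the average of the $s_i$. The *mass* of a set of nodes is the sum of its $\theta_i$. Note that $s_*\le(\theta_{\min}/\theta_{\max})^3s_{\min}$. The clustering error is $\hat f=\min_\pi\max_l|\mathcal C_l\triangle\hat{\mathcal C}_{\pi(l)}|/n_l$, the minimum being over permutations. Thus $\hat f=0$ means exact recovery.

**Remark 1.** Limited independence lets the noise imitate communities. If $z$ is a uniform sign vector, the products $z_iz_j$, $i<j$, are pairwise independent; see Theorem 4 of [7] for a version of this example. Our Theorem 4 determines how strong such false communities can be at higher orders.

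## Algorithm: pDFA

Our method refines an initial partition, as in [3]. The refinement rests on the identity $(Z'\Omega Z)^{-1}Z'\Omega_i=(\theta_i/N_{\ell(i)})e_{\ell(i)}$, in which $P$ has cancelled. The identity is stable under perturbation.

**Lemma 1.** *Let $\bar A=\Omega+W$ be symmetric, $H\in\mathbb R^{n\times K}$, and $D$ a positive diagonal matrix. Suppose that*
$$\|D^{-1}Z'\Theta H-I\|\le1/20,\qquad\|H'WH\|\le\lambda D_{\min}^2/50.$$
*Then $B=H'\bar AH$ is invertible. If also $\|H'W_i\|\le\lambda\theta_iD_{\min}^2/(5D_{\max})$, the unique largest coordinate of $B^{-1}H'\bar A_i$ has index $\ell(i)$.*

*Proof.* Put $T=D^{-1}Z'\Theta H$. Then $B=T'DPDT+H'WH$, so $\|B^{-1}\|\le2/(\lambda D_{\min}^2)$. Let $l=\ell(i)$, $a=\theta_i/D_{ll}$ and $x=aT^{-1}e_l$. We have $\|x-ae_l\|\le a/19$ and $T'DPDTx=H'\Omega_i$. Hence $B^{-1}H'\bar A_i-x=B^{-1}(H'W_i-H'WHx)$, and
$$\|B^{-1}H'\bar A_i-ae_l\|\le\frac a{19}+\frac{2a}5+\frac2{50}\cdot\frac{20a}{19}<\frac a2.\qquad\square$$

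High-degree nodes can dominate the eigenvectors of $A$, so we initialize by Gaussian elimination with sign vectors as pivots. This is in the spirit of the cut decomposition of [8]. Alon and Naor [9] give a polynomial-time algorithm that finds $x,y\in\{\pm1\}^n$ with $y'Mx\ge\alpha\|M\|_\square$, for an absolute constant $\alpha>0$.

**Algorithm 1 (pivoted Distribution-Free Algorithm, pDFA).** The input is $A$, $K$, a level $b\in(0,\infty]$ and a number of rounds.

1. Clip the entries of $A$ to $[-b,b]$. Call the result $\bar A=A^{(0)}$.
2. For $t=1,\dots,K$, find sign vectors with $p_t=y_t'A^{(t-1)}x_t\ge\alpha\|A^{(t-1)}\|_\square$. Set $u_t=A^{(t-1)}x_t/p_t$ and $A^{(t)}=A^{(t-1)}-u_ty_t'A^{(t-1)}$. Let $U=[u_1,\dots,u_K]$.
3. Solve $K$-medians up to an absolute constant factor [10] for the points $U_i/\|U_i\|$ with weights $\|U_i\|$. Assign each node to its nearest center.
4. In each round, let $G$ be the current membership matrix and $H=G$. Relabel every node $i$ by the largest coordinate of $(H'\bar AH)^{-1}H'\bar A_i$.

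If a step is undefined, the output is arbitrary. Steps 1–3 take polynomial time, and each round costs $O(n^2K)$. Weighted $K$-medians is borrowed from [3], and clipping is a standard device for heavy tails. We control the rounds uniformly over labelings, as in the analysis of Lloyd's algorithm in [11], because leave-one-out arguments need full independence.

## Consistency of pDFA

**Assumption 1.** For some $\beta>0$, every $N_l$ is at least $\beta N$.

**Assumption 2.** One of the following holds, where $C_0=C_0(\beta)\ge2$ is fixed in the proof of Theorem 1.

- (i) $b=\infty$, and almost surely $|A_{ij}-\Omega_{ij}|\le\tau$ with $q\tau^2\le\gamma\theta_{\min}N$.
- (ii) $\max(2\theta_{\max}^2,\,C_0\gamma/\lambda)\le b\le\sqrt{\gamma\theta_{\min}N/q}$.

Case (ii) has no tail condition. If $\lambda\theta_{\max}^2\le\gamma$, its interval is nonempty whenever $s_{\min}\ge C_0^2q$. This includes all cases in which the bound of Theorem 1 is below one.

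The next lemma uses the fact, exploited in [7], that trace moments of order $2q$ involve only $2q$ entries at a time.

**Lemma 2.** *Let $X$ be symmetric, with centered and $2q$-wise independent entries on and above the diagonal. Suppose that $\sum_j\mathbb EX_{ij}^2\le d_i$ and $q\max_jX_{ij}^2\le d_i$ for all $i$. Then, for an absolute $C$,*
$$\mathbb E\|X\|^{2q}\le\sum_i(Cqd_i)^q,\qquad\mathbb E\|Z'X_i\|^{2q}\le(Cqd_i)^q.$$

*Proof.* For independent, centered, bounded symmetric matrices $Y_e$, the matrix Rosenthal inequality [12, Corollary 7.4] gives
$$\mathbb E\operatorname{tr}\Big(\sum_eY_e\Big)^{2q}\le(Cq)^q\operatorname{tr}\Big(\sum_e\mathbb EY_e^2\Big)^q+(Cq)^{2q}\sum_e\mathbb E\operatorname{tr}Y_e^{2q}.$$
The case $q=1$ is immediate. Expanding the left side shows that $2q$-wise independence suffices. Apply the inequality to the decomposition of $X$ into its entries, and then to $Y_j=X_{ij}(e_{\ell(j)}e_{K+1}'+e_{K+1}e_{\ell(j)}')$. Both claims follow from $\sum_j\mathbb EX_{ij}^{2q}\le d_i^qq^{1-q}$. $\square$

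**Lemma 3.** *Suppose Assumption 1 holds and $W=\bar A-\Omega$ satisfies $\|W\|_\square\le\epsilon\lambda N^2$ with $\epsilon\le c(\beta)$. Then, up to a permutation of labels, Step 3 misclassifies mass at most $C(\beta)\epsilon N$.*

*Proof.* Constants depend only on $\beta$; note that $K\le1/\beta$. Every matrix $M$ satisfies $\|Z'MZ\|\le\|M\|_\square$, and $\bar A-A^{(t-1)}$ has rank below $K$. Therefore
$$\|A^{(t-1)}\|_\square\ge\sigma_{\min}(Z'\bar AZ)\ge(\beta^2-\epsilon)\lambda N^2,$$
so $p_t\ge c\lambda N^2$. Next,
$$A^{(t-1)}x_t=\bar Ax_t-\sum_{r<t}\frac{y_r'A^{(r-1)}x_t}{p_r}A^{(r-1)}x_r,$$
and the fractions are at most $1/\alpha$ in absolute value. By induction, $A^{(t-1)}x_t=\bar A\xi_t$ with $\|\xi_t\|_\infty\le C$. Thus $U=\Theta ZM+E$ for a $K\times K$ matrix $M$, where $E$ has columns $W\xi_t/p_t$ and $\sum_i\|E_i\|\le C\epsilon$.

We show that $M$ is well conditioned. From $\|u_t\|_1\le1/\alpha$ we get $\sum_lN_l\|M_l\|\le C$, so $\|M\|\le C/N$. By induction, $y_r'A^{(t)}=0$ for $t\ge r$. With $Y=[y_1,\dots,y_K]$, the matrix $Y'U$ is therefore triangular, with unit diagonal and entries bounded by $1/\alpha$. So $\sigma_{\min}(Y'U)\ge c$. Since $\|Y'E\|\le C\epsilon$ and $\|Y'\Theta Z\|\le CN$, we obtain $\sigma_{\min}(M)\ge c/N$. Consequently the directions $m_l=M_l/\|M_l\|$ are pairwise at least $5\Delta$ apart, for some $\Delta=\Delta(\beta)>0$.

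Let $g_i$ be the distance from $U_i/\|U_i\|$ to $m_{\ell(i)}$. By (2),
$$\sum_i\|U_i\|g_i\le C\epsilon,\qquad\sum_i\theta_ig_i\le C\epsilon N.$$
The first bound shows that the returned $K$-medians cost is at most $C\epsilon$. Each community has total weight at least $c$. By the triangle inequality, each $m_l$ then has a returned center within distance $\Delta$, and these $K$ centers are distinct. Every node with $g_i\le\Delta$ is assigned correctly, and the second bound finishes the proof. $\square$

**Theorem 1.** *Let $q\ge1$ be an integer. Under $DCDFM^{(2q)}$ and Assumptions 1 and 2, pDFA with at least $\log_2(N/\theta_{\min})$ rounds satisfies*
$$\mathbb P(\hat f\ne0)\le\sum_{i=1}^n\Big(\frac{Cq}{s_i}\Big)^q,$$
*where $C\ge C_0^2$ depends only on $\beta$.*

*Proof.* Fix a small $\epsilon=\epsilon(\beta)$ and take $C_0=1/\epsilon$. Let $W=\bar A-\Omega$ and consider the event
$$\|\Theta^{-1/2}W\Theta^{-1/2}\|\le\epsilon\lambda N,\qquad\|Z'W_i\|\le\epsilon\lambda\theta_iN\quad\text{for all }i.\tag{3}$$
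In case (i), $\mathbb EW=0$. In case (ii), $|\Omega_{ij}|\le b/2$, so
$$|\mathbb EW_{ij}|\le\mathbb E(|A_{ij}-\Omega_{ij}|-b/2)_+\le\frac{\gamma\theta_i\theta_j}{2b}\le\frac{\epsilon\lambda\theta_i\theta_j}2.$$
Thus $\mathbb EW$ uses at most half of each bound in (3).

Clipping does not increase variance. Hence $X=W-\mathbb EW$ satisfies $\mathbb EX_{ij}^2\le\gamma\theta_i\theta_j$ and $qX_{ij}^2\le4\gamma\theta_{\min}N$. Apply Lemma 2 to $X$ with $d_i=4\gamma\theta_iN$, and to $\Theta^{-1/2}X\Theta^{-1/2}$ with
$$d_i=\max(\gamma n,4\gamma N/\theta_i)=(\lambda N)^2\max(1/\bar s,4/s_i).$$
Jensen's inequality gives $n\bar s^{-q}\le\sum_is_i^{-q}$. By Markov's inequality, (3) fails with probability at most $\sum_i(Cq/s_i)^q$.

On (3) we have $\|W\|_\square\le\epsilon\lambda N^2$. By Lemma 3, the initial misclassified mass is at most $\beta N/40$. Consider any membership matrix $G$ with misclassified mass $m\le\beta N/40$, and put $D=\mathrm{diag}(N_l)$. Then $\|D^{-1}Z'\Theta G-I\|\le2m/(\beta N)\le1/20$ and $\|G'WG\|\le\|W\|_\square$, so Lemma 1 applies.

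A node misclassified after the round must have $\|G'W_i\|>\beta^2\lambda\theta_iN/5$. By (3), it has $\|(G-Z)'W_i\|\ge\beta^2\lambda\theta_iN/10$. The new misclassified mass is therefore at most
$$\frac{100\,\|\Theta^{-1/2}W(G-Z)\|_F^2}{(\beta^2\lambda N)^2}\le\frac{100\epsilon^2}{\beta^4}\|\Theta^{1/2}(G-Z)\|_F^2=\frac{200\epsilon^2}{\beta^4}m\le\frac m2.$$
After the stated number of rounds the mass is below $\theta_{\min}$, and hence zero. $\square$

To dispense with Assumption 1 we start from nDFA instead. That algorithm normalizes the rows of the matrix $\hat U$ of $K$ leading eigenvectors of $A$ and applies $K$-means. We allow an absolute constant approximation factor and assign nodes to nearest centers. *Refined nDFA* follows this by $\lceil\log_2n\rceil$ rounds of Step 4, with $\bar A=A$ and $H=G(G'G)^{-1}$. It needs only $A$ and $K$.

**Theorem 2.** *Under $DCDFM^{(2q)}$, suppose that $|A_{ij}-\Omega_{ij}|\le\tau$ almost surely and $q\tau^2\le2\gamma\theta_{\max}N$. Then refined nDFA satisfies $\mathbb P(\hat f\ne0)\le n(Cq/s_*)^q$, with $C$ absolute.*

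*Proof.* Put $W=A-\Omega$, $\Lambda=\lambda\theta_{\min}^2n_{\min}$, $\kappa=\theta_{\max}/\theta_{\min}$ and $w_i=\theta_i/\theta_{\min}\ge1$. Let $\epsilon$ be a small absolute constant. By Lemma 2, outside an event of the stated probability,
$$\max\big(\|W\|^2,\max_i\|Z'W_i\|^2\big)\le\epsilon\gamma\theta_{\max}Ns_*=\frac{\epsilon\Lambda^2n_{\min}}{\kappa^2Kn_{\max}}.$$
Let $L$ be the sum of $w_i^2$ over the misclassified nodes.

The columns of $U^0=\Theta Z(Z'\Theta^2Z)^{-1/2}$ form an orthonormal basis of the range of $\Omega$. The nonzero singular values of $\Omega$ are at least $\Lambda$. By [2, Lemma 5.1], $\|\hat UO-U^0\|_F^2\le8K\|W\|^2/\Lambda^2$ for some orthogonal $O$. Since $\|U^0_i\|\ge w_i/(\kappa\sqrt{n_{\max}})$, inequality (2) shows that the normalized rows $x_i$ of $\hat UO$ satisfy
$$\sum_iw_i^2\|x_i-e_{\ell(i)}\|^2\le32\epsilon n_{\min}.$$
The returned $K$-means cost is thus at most $C\epsilon n_{\min}$, so each $e_l$ has a center within distance $1/4$. Nodes with $\|x_i-e_{\ell(i)}\|\le1/4$ are assigned correctly. Initially, then, $L\le512\epsilon n_{\min}\le n_{\min}/100$.

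Take any $G$ with $L\le n_{\min}/100$, and put $D=\mathrm{diag}(N_l/n_l)$. Each estimated community has at least $0.99n_{\min}$ nodes. The matrix $D^{-1}Z'\Theta G-G'G$ vanishes at $G=Z$, and misclassifying node $j$ changes its entries by at most $2w_j+2\le4w_j^2$ in total. Hence $\|D^{-1}Z'\Theta H-I\|\le4/99$. Also $\|H'WH\|\le\|W\|/(0.99n_{\min})$, so Lemma 1 applies.

A node misclassified after the round has $\|G'W_i\|\ge0.99w_i\Lambda/(5\kappa)$, and so $\|(G-Z)'W_i\|\ge w_i\Lambda/(10\kappa)$. The new value of $L$ is at most $100\kappa^2\Lambda^{-2}\|W\|^2\cdot2L\le L/2$. At the end $L<1$, so $L=0$. $\square$

Taking $q=\lceil\log n\rceil$ gives a direct comparison with (1).

**Corollary 1.** *Keep the assumptions of [6, Theorem 1], but weaken independence to $2\lceil\log n\rceil$-wise independence. If $s_*\ge C\log n$, refined nDFA has $\hat f=0$ with probability at least $1-n^{-4}$. In particular, this holds whenever $K\log n/s_*$ is below a small absolute constant.*

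**Example 1.** Let the noise be independent with finite variances, for instance Gaussian or Pareto. Suppose Assumption 1 holds and $\lambda\theta_{\max}^2\le\gamma$. Theorem 1 gives exact recovery with probability at least $1-n^{-4}$ once $s_{\min}\ge C\log n$.

**Example 2.** Take Bernoulli edges, a fixed $P$ and balanced communities. Let one node have $\theta_i=1$ and all others $\theta_i=\sqrt{C\log n/n}$, with $C$ large. The bound (1) diverges, whereas Theorem 1 gives exact recovery with probability tending to one.

## Optimality of pDFA

In this section $K=2$, $P_{11}=P_{22}=1$ and $P_{12}=1-\lambda$ with $0<\lambda\le1$. Labels are coded by $z\in\{\pm1\}^n$, so that
$$\Omega_{ij}=\theta_i\theta_j(1-\lambda/2+\lambda z_iz_j/2).$$
Estimators may know $\theta,\lambda,\gamma$. Let $\mathcal P_k$ consist of all $DCDFM^{(k)}$ laws with these parameters and $N_1,N_2\ge N/4$. Our constructions set $A_{ii}=\theta_i^2$. Constants may now depend on $q$.

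**Theorem 3.** *Suppose $\theta_{\max}\le N/32$ and $25\lambda\theta_{\max}^2\le\gamma$. For $k\in\{2q,2q+1\}$,*
$$c\min\Big(1,\sum_is_i^{-q}\Big)\le\inf_{\hat\ell}\sup_{\mathcal P_k}\mathbb P(\hat f\ne0)\le C\min\Big(1,\sum_is_i^{-q}\Big).$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound we take $k=2q+1$. We occasionally reverse the signal of one node, and conceal this from all moments of order at most $k$.

*Construction.* Put $a_j=\sqrt{\theta_j/N}$ and $\delta_{ij}=\sqrt{s_i}\,a_j/2$. Then $\delta_{ij}=\delta_{ji}\le1/10$. Let $r_i=\min(1,s_i^{-q})$ and $S=\{i:\theta_i\le2N/n\}$. The set $S$ contains at least half the nodes, namely those with the largest $r_i$. For a small constant $\epsilon$, set $p_i=\epsilon r_i/\max(1,\sum_{j\in S}r_j)$ on $S$ and $p_i=0$ elsewhere. Then
$$\tfrac\epsilon2\min\Big(1,\sum_is_i^{-q}\Big)\le\sum_ip_i\le\epsilon.\tag{4}$$
Let $B_i$ take each of the values $\pm1$ with probability $p_i$, and be $0$ otherwise. On sign vectors $(\zeta_j)_{j\ne i}$ define
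$$h_i(\zeta)=\sum_{m=0}^qb_{im}\operatorname{Re}\prod_{j\ne i}(1+\mathrm ima_j\zeta_j),\qquad\mu_{il}=\sum_{m=0}^qb_{im}\operatorname{Re}\big((\mathrm im)^l\big).$$
Choose the real numbers $b_{im}$ so that, through degree $2q+1$ in $x$,
$$\sum_l\mu_{il}\frac{x^l}{l!}=\big(\mathbb Ee^{-4\sqrt{s_i}B_ix}\big)^{-1}=\big(1+2p_i(\cosh(4\sqrt{s_i}x)-1)\big)^{-1}.\tag{5}$$
Odd coefficients vanish on both sides, and the even ones form a Vandermonde system. Since $p_is_i^l\le\epsilon$ for $0\le l\le q$, its solution is $(1,0,\dots,0)+O(\epsilon)$.

Each product in $h_i$ has modulus at most $e^{q^2/2}$. Thus $h_i$ is an even probability density with respect to the uniform measure, and $h_i\ge1/2$. Flipping coordinate $j$ changes it by at most $C\epsilon a_j$.

Draw $\zeta^i$ from $h_i$, with all $\zeta^i$ and $B_i$ independent. Put $\eta^i_j=\zeta^i_j/4-2\delta_{ij}B_i$. We have $\mathbb E\prod_{j\in J}\zeta^i_j=\mu_{i,|J|}\prod_{j\in J}a_j$, so (5) gives
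$$\mathbb E\prod_{j\in J}\eta_j^i=0\qquad(1\le|J|\le2q+1).\tag{6}$$
Given these variables, draw independent signs $Y_{ij}$, $i<j$, with means $z_iz_j(\delta_{ij}+\eta^i_j+\eta^j_i)\in[-1,1]$. By (6), a product of at most $2q+1$ distinct $Y_{ij}$ has expectation $\prod z_iz_j\delta_{ij}$. For sign variables this means $(2q+1)$-wise independence. Hence
$$A_{ij}=\theta_i\theta_j(1-\lambda/2)+\sqrt{\gamma\theta_i\theta_j}\,Y_{ij}$$
follows $DCDFM^{(2q+1)}$.

*Indistinguishability.* Let $z$ be uniform. Let $E_0$ be the event that all $B_j$ vanish. For $i\in S$, let $E_i$ be the event that $B_i=1$ and all other $B_j$ vanish. Both $E_0$ and $E_i$ have probability at least $p_i/2$. Define $z^*=z$ on $E_0$, and let $z^*$ be $z$ with coordinate $i$ flipped on $E_i$. Given any of these events, $z^*$ is uniform and the conditional mean of $Y_{jl}$ is
$$\delta_{jl}z_j^*z_l^*+(\xi^j_l+\xi^l_j)/4,\qquad\xi^j_l=z_jz_l\zeta^j_l.$$

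Fix $z^*$, and let $Q_i$ be the law of $Y$ given $z^*$ and $E_i$. The vectors $\xi^j$ are independent, with densities $h_j((z_l\xi^j_l)_l)$. Passing from $E_0$ to $E_i$ flips only argument $i$ of each density. The two laws of $\xi^j$ thus have $\chi^2$-divergence at most $C\epsilon^2a_i^2$. It follows that $\mathrm{KL}(Q_i\|Q_0)\le C\epsilon^2na_i^2\le2C\epsilon^2$, so $Q_i$ and $Q_0$ are within $1/2$ in total variation.

Let $F_i$ be the event that the estimator returns the partition obtained by flipping coordinate $i$ of $z^*$. As $n\ge32$, these events are disjoint, and each is an error under $E_0$. The contribution of $z^*$ to the failure probability is at least
$$2^{-n}\sum_{i\in S}\frac{p_i}2\big(Q_i(F_i^c)+Q_0(F_i)\big)\ge2^{-n}\sum_i\frac{p_i}4.$$
By Chebyshev's inequality, at least half of all $z^*$ satisfy $|\theta'z^*|\le N/4$. For these, $|\theta'z|\le N/2$, so the law belongs to $\mathcal P_{2q+1}$. Now apply (4). $\square$

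Theorem 3 concerns a single wrong label. The next result shows that all information about the labels can be lost at the same scale.

**Theorem 4.** *For every $q\ge1$ and $\eta>0$ there are $c,n_0>0$ with the following property. Suppose $n\ge n_0$ and $\lambda^2\theta_{\max}^2n/\gamma\le cn^{1/q}$. Then there are $DCDFM^{(2q+1)}$ laws $\mathbb P_z$, with $|A_{ij}-\Omega_{ij}|\le2\sqrt{\gamma\theta_i\theta_j}$, such that for uniform $z$ every estimator misclassifies an expected fraction at least $1/2-\eta$ of the nodes, under the best matching of labels.*

We will plant many false partitions in the noise and cancel their low-order correlations with a polynomial of a Gaussian matrix. Rotation-invariant matrices that hide a large eigenvalue from low-degree statistics also appear in [13], for a different purpose.

Below, a *graph* $\Gamma$ is a set of $h$ distinct off-diagonal pairs, and $v$ is the number of nodes they touch. Let $\Xi$ be a centered symmetric Gaussian matrix with $\mathbb E\,\Xi_{ij}\Xi_{lm}=(1_{i=l,j=m}+1_{i=m,j=l})/n$. For $a=(a_2,\dots,a_q)\in[-1,1]^{q-1}$ put
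$$V=\sqrt n\Big(\Xi+\sum_{m=2}^qa_m\Xi^{2m-1}\Big).$$
Given $h$ index pairs, a perfect matching $\pi$ of their $2h$ endpoints joins them into $r(\pi)$ closed chains. Call $\pi$ *compatible* if matched endpoints carry equal indices.

**Lemma 4.** *The joint cumulant of any $h$ entries of $V$, with repetitions allowed, equals*
$$\sum_{\pi\text{ compatible}}n^{2-r(\pi)-h/2}F_\pi(a,1/n).\tag{7}$$
*The polynomials $F_\pi$ do not depend on $n$ or on the indices, and their absolute coefficients have total sum at most $(Ch)^{qh}$. They vanish for odd $h$, and they vanish at $a=0$ for $h\ge3$. All $\pi$ with $r(\pi)=1$ share one polynomial $F_h$. Uniformly in $n$, every $y$ with $\|y\|\le c$ equals $(F_4,F_6,\dots,F_{2q})(a,1/n)$ for some $a$ with $\|a\|\le C\|y\|$.*

*Proof.* We use the standard genus expansion [14]. Expand each entry of a power of $\Xi$ as a sum over walks, with $L\le2qh$ steps in total. By Wick's formula, the cumulant is a sum over pairings of the steps that connect all $h$ walks. Each pair is glued in one of two orientations and has weight $1/n$.

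A gluing partitions the index positions into classes. Exactly $h$ classes contain two endpoints each, and these define $\pi$. The other $f$ classes contain only interior positions and are summed freely. For compatible $\pi$ the contribution is $n^{h/2-L/2+f}$ times a monomial in $a$.

Joining the walks along $\pi$ gives $r(\pi)$ polygons. The gluing turns them into a connected closed surface with $f+h$ vertices and $L/2$ edges. Its Euler characteristic $f+h-L/2+r(\pi)$ is at most $2$, which proves (7).

There are at most $q^h(4qh)^{qh}$ terms. For odd $h$ the number $L$ is odd, so there are none. At $a=0$ all walks have one step, and no pairing connects three of them. Matchings with $r(\pi)=1$ differ only by permuting and reversing walks, so they share a polynomial.

Consider the term of $F_{2l}$, $l\ge2$, that is linear in $a_m$. It comes from one walk of length $2m-1$ and $2l-1$ single steps. Connectivity forces each single step to pair with the long walk. The coefficient is therefore zero for $m<l$. For $m=l$, given $\pi$, each of the $2l$ choices of the long walk admits exactly one gluing, of characteristic $2$. The Jacobian at $a=0$ is thus triangular with diagonal $4,6,\dots,2q$. All derivatives are bounded uniformly in $n$, so the inverse function theorem applies uniformly. $\square$

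Rescaling $V$ to have bounded entries would cost a logarithm. The next lemma avoids this loss.

**Lemma 5.** *There is $C_1=C_1(q)$ such that, for large $n$ and every $a$, some function $\psi:\mathbb R\to[-C_1,C_1]$ satisfies*
$$\Big|\mathbb E\prod_{e\in\Gamma}\psi(V_e)-\mathbb E\prod_{e\in\Gamma}V_e\Big|\le Cn^{-2q-2}$$
*for all graphs with $h\le2q+1$.*

*Proof.* By (7), distinct entries above the diagonal are centered and uncorrelated, with a common variance $\sigma^2\le C$. Let $J=14(q+1)$. Solving a Vandermonde system, choose $\omega_1,\dots,\omega_J$ so that
$$\mathcal Dg=\sum_{m=1}^J\omega_m\frac{g(m)-g(-m)}2$$
equals the derivative of $g$ at $0$ for all polynomials of degree at most $J$. Define $\psi(x)=\sum_m\omega_me^{\sigma^2m^2/2}\sin(mx)$. For $t\in[-J,J]^\Gamma$ put $U_t=\sum_et_eV_e$ and $\Phi(t)=e^{\sigma^2\|t\|^2/2}\mathbb Ee^{\mathrm iU_t}$. Applying $\mathcal D$ in every coordinate gives
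$$\mathbb E\prod_e\psi(V_e)=\mathrm i^{-h}\mathcal D^{\otimes h}\Phi.\tag{8}$$

Let $d_0=2\lceil\log n\rceil$. For $3\le d\le d_0$ and large $n$, Lemma 4 gives $|\mathrm{cum}_d(U_t)|\le(Cd)^{qd}n^{1-d/2}\le n^{-d/7}$. Hence
$$R_t(w)=\exp\Big(\sum_{d=3}^{d_0}\mathrm{cum}_d(U_t)\frac{w^d}{d!}\Big)$$
has modulus at most $e$ on $|w|\le n^{1/7}$.

Let $g_d$ be the Taylor coefficients of $e^{\sigma^2\|t\|^2w^2/2}R_t(w)$. Then $g_d=\mathbb EU_t^d/d!$ for $d\le d_0$. Cauchy's estimate on $|w|=\sqrt{d_0}$ gives $|g_d|\le e^{Cd_0}d_0^{-d/2}$ for all $d$. Since $d_0$ is even, Taylor's theorem yields
$$\Big|\mathbb Ee^{\mathrm iU_t}-\sum_{d\ge0}g_d\mathrm i^d\Big|\le g_{d_0}+\sum_{d\ge d_0}|g_d|\le3e^{Cd_0}d_0^{-d_0/2}.$$
This is smaller than every power of $1/n$, and so is $|\Phi(t)-R_t(\mathrm i)|$.

Let $Q(t)$ be the degree-$J$ Taylor polynomial of $R_t$, evaluated at $w=\mathrm i$. Cauchy's estimate on $|w|=n^{1/7}$ shows that $\Phi(t)=Q(t)+O(n^{-J/7})$. By homogeneity of cumulants, $Q$ is a polynomial of degree at most $J$ in $t$. Thus $\mathcal D^{\otimes h}Q$ is its coefficient of $\prod_et_e$. The Gaussian factor involves only squares of the $t_e$, so this coefficient is the same as in $\mathrm i^hg_h$, namely $\mathrm i^h\mathbb E\prod_eV_e$. Now use (8). $\square$

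**Lemma 6.** *Fix an integer $M$, and let constants depend on $q$ and $M$. Let $n$ be large and $\delta_0=\epsilon n^{-1/2+1/(2q)}$ with $\epsilon\le c$. Let $z^1,\dots,z^M$ be independent uniform sign vectors. There is a random symmetric matrix $X^0$, independent of them, such that $X=\delta_0\sum_mz^m(z^m)'+X^0$ has entries in $[-1,1]$ and*
$$\sum_{1\le|\Gamma|\le2q+1}\Big(\mathbb E\prod_{e\in\Gamma}X_e\Big)^2\le C(\epsilon^2+n^{-2}).$$

*Proof.* Take independent vectors $u^1,\dots,u^M$ with i.i.d. coordinates, equal to each of $\pm\sqrt5$ with probability $1/10$ and to $0$ otherwise. Their second and fourth moments are $1$ and $5$. Put $S=\sum_m\big(z^m(z^m)'+u^m(u^m)'\big)$. Let $\tilde S$ be an independent copy of $S$, let $V$ be independent of both, and set $\rho=1/(2C_1)$.

For $1\le h\le2q$ we have $\delta_0^h\le\epsilon n^{1-h/2}$. By Lemma 4 we can choose $\|a\|\le C\epsilon$ such that
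$$\rho^hn^{1-h/2}F_h(a,1/n)=-4M\delta_0^h\qquad(h=4,6,\dots,2q).\tag{9}$$
Define $X=\delta_0(S-\tilde S)+\rho\psi(V)$, with $\psi$ applied entrywise. Its entries are bounded by $12M\delta_0+1/2\le1$.

Let $X^*=\delta_0(S-\tilde S)+\rho V$. We claim that, for $h\le2q+1$,
$$|\mathrm{cum}(X^*_e:e\in\Gamma)|\le C\epsilon n^{-v/2}.\tag{10}$$
Cumulants add over independent summands. By symmetry and (7), the cumulant vanishes if $h$ is odd or if some node of $\Gamma$ has odd degree. Otherwise $4\le h\le2q$ and $v\le h$. The terms of (7) with $r(\pi)\ge2$ are then $O(\epsilon n^{-h/2})$, which is small enough. It remains to combine the terms with $r(\pi)=1$ and the cumulant of $\delta_0(S-\tilde S)$.

- If $\Gamma$ is disconnected, both vanish.
- If $\Gamma$ is connected and $v=h$, it is a cycle. Each of the $4M$ rank-one matrices contributes $\delta_0^h$. There is one compatible matching, and (9) cancels the sum.
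- If $\Gamma$ is connected and $v=h-1$, it consists of two cycles sharing one node. A rank-one matrix contributes $\delta_0^h$ times the variance of a squared coordinate, which is $0$ for $z^m$ and $4$ for $u^m$. The total is $8M\delta_0^h$. Exactly two compatible matchings have $r(\pi)=1$, so (9) again cancels the sum.
- If $v\le h-2$, both are $O(\epsilon n^{1-h/2})=O(\epsilon n^{-v/2})$.

This proves (10). When the edges of $\Gamma$ are partitioned, the node counts of the parts add up to at least $v$. The moment–cumulant formula therefore gives $|\mathbb E\prod_\Gamma X_e^*|\le C\epsilon n^{-v/2}$.

Expanding the product and applying Lemma 5 shows that replacing $X^*$ by $X$ changes each moment by $O(n^{-2q-2})$. Finally, there are $O(n^v)$ graphs with $v$ nodes, and $v\le4q+2$. Summing the squares finishes the proof. $\square$

*Proof of Theorem 4.* Put $\delta=\lambda\theta_{\max}/(2\sqrt\gamma)$ and $\delta_0=\delta/(1-\delta)$. Lemma 6 applies with $\epsilon\le\sqrt c$. Given $X$, draw independent signs $R_{ij}$, $i<j$, with means $X_{ij}$.

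We use Theorem 1.1 of O'Donnell and Zhao [15]. It states that the law of any sign vector $R$ is within total variation distance
$$e^k\Big(\sum_{1\le|\Gamma|\le k}\big(\mathbb E\textstyle\prod_{e\in\Gamma}R_e\big)^2\Big)^{1/2}$$
of the law of a vector of $k$-wise independent uniform signs. Take $k=2q+1$ and call this vector $R^*$. By Lemma 6, the distance is at most $C(\epsilon+1/n)$.

Independently for each pair, let $Y_{ij}=z_iz_j$ with probability $\delta$, and $Y_{ij}=R^*_{ij}$ otherwise. Given $z$, these signs are $(2q+1)$-wise independent with means $\delta z_iz_j$. Hence
$$A_{ij}=\theta_i\theta_j\big(1-\lambda/2+\sqrt\gamma\,Y_{ij}/\theta_{\max}\big)$$
has the required mean, variance and bound. This defines $\mathbb P_z$. The two constant label vectors have negligible probability.

Replacing $R^*$ by $R$ changes the expected misclassified fraction by at most $C(\epsilon+1/n)$. After this replacement, write $z^0=z$. The $Y_{ij}$ are now conditionally independent with means
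$$\delta\sum_{m=0}^Mz_i^mz_j^m+(1-\delta)X^0_{ij}.$$
Thus $z^0,\dots,z^M$ are exchangeable given $A$. For any estimator $\hat z\in\{\pm1\}^n$, the Cauchy–Schwarz inequality gives
$$\frac{\mathbb E|\hat z'z|}n=\frac{\mathbb E\sum_m|\hat z'z^m|}{n(M+1)}\le\frac{\big(n\sum_{m,l}\mathbb E|(z^m)'z^l|\big)^{1/2}}{n(M+1)}\le\Big(\frac1{M+1}+\frac1{\sqrt n}\Big)^{1/2}.$$
The misclassified fraction is $(1-|\hat z'z|/n)/2$. Choose $M$ large, then $c$ small, and then $n_0$ large. $\square$

When $\theta_{\max}/\theta_{\min}$ is bounded, a uniform $z$ has $N_1,N_2\ge N/4$ with probability tending to one. Theorems 1 and 4 then give the following.

**Corollary 2.** *Fix $k\ge2$ and let $q=\lfloor k/2\rfloor$. Suppose $\theta_{\max}/\theta_{\min}=O(1)$ and $\lambda\theta_{\max}^2\le\gamma$.*

- *If $\bar s/n^{1/q}\to\infty$, pDFA with $b=C_0\gamma/\lambda$ recovers all labels with probability tending to one, uniformly over $\mathcal P_k$.*
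- *If $\bar s/n^{1/q}\to0$, the minimax expected fraction of misclassified nodes over $\mathcal P_k$ tends to $1/2$.*

**Example 3.** Take $\theta_i^2=(1+\delta)/2$, $\lambda=2\delta/(1+\delta)$ and $\gamma=1/(2+2\delta)$. Off the diagonal, the construction in Theorem 4 is then an unweighted block model with edge probabilities $(1\pm\delta)/2$. The transition occurs at $\delta\asymp n^{-1/4}$ for $4$-wise or $5$-wise independent edges, and at $\delta\asymp n^{-1/3}$ for orders $6$ and $7$.

## Conclusion

Exact recovery in DCDFM needs neither mutual independence nor, for balanced communities, bounded noise. At independence order $2q$ or $2q+1$, the two-community minimax failure probability has order $\min(1,\sum_is_i^{-q})$. For comparable degrees, partial and exact recovery become possible at the same scale $n^{1/q}$.

Several questions remain. Our constants are not optimized, and for independent Bernoulli edges [3] identifies the sharp constant in the error exponent. The lower bounds concern two communities and fixed $q$. The clipping level in Assumption 2(ii) needs rough knowledge of the parameters, and a data-driven choice would be useful.
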